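\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Direction and speed selectivity determine time-causal Gaussian derivative receptive fields, up to size and position, among all time-causal variation-diminishing models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A motion-sensitive simple cell can be described by its spatio-temporal receptive field, a function of three variables, or by its direction and speed selectivity map, a function of two variables that is much easier to measure. Lindeberg (2025) computed the map from the receptive field for the non-causal Gaussian derivative model. This paper addresses the inverse problem, for linear time-causal receptive fields and exact data.

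The map records the amplitude of the response to a moving sine wave of optimal frequency. It records neither that frequency nor any phase. We work in the infinite-dimensional class of band-pass receptive fields obtained by directional differentiation of time-causal kernels that never add zero-crossings to a rigidly moving one-dimensional pattern. No parametric form, separability or preferred velocity is assumed for the members of this class.

We prove that if a member of the class has the same map as a time-causal velocity-adapted Gaussian derivative model, such as the one based on the time-causal limit kernel, then it equals that model up to gain, translation and a common rescaling of space and time. If the derivative operator is known, three speed tuning curves suffice. Uniqueness from the full map also holds for kernels composed of a spatial Gaussian and a filter of finite order $N \geq 3$ with $N$ distinct characteristic speeds.

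Uniqueness does not hold throughout the class. The closed-form curves of the non-causal model are reproduced exactly by time-causal cascades of leaky diffusion stages, and for orders of differentiation $m \geq 2$ by a continuum of such cascades.

\medskip\noindent
{\bf Keywords} Receptive field $\cdot$ Direction selectivity $\cdot$ Speed selectivity $\cdot$ Inverse problem $\cdot$ Time-causal $\cdot$ Variation diminishing $\cdot$ Simple cell
\end{abstract}

\section{Introduction}

Direction and speed tuning curves have been recorded for many neurons in the primary visual cortex, whereas reconstructed spatio-temporal receptive fields are scarce. It therefore matters how much the tuning curves reveal about the receptive field.

Lindeberg (2025) solved the forward problem for the generalized Gaussian derivative model. He probed the model with moving sine waves, optimized their frequency for each direction and speed, and obtained closed-form selectivity maps that resemble biological recordings. Two questions remain before such a resemblance can count as evidence about the receptive field. First, his calculation uses a Gaussian kernel over time, whereas a neuron must be time-causal. Second, quite different receptive fields might have the same map.

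The second possibility looks likely. The measurement discards the phase of the Fourier transform, and it keeps a single number from each line through the origin of the frequency domain. Nevertheless, we show that the time-causal version of the model is determined by its map, up to the unavoidable ambiguities of gain, size and position. The comparison is with all band-pass directional derivatives of kernels that satisfy two basic requirements of scale-space theory: they do not access the future, and they do not create new structure in moving one-dimensional patterns.

The proof rests on the following observation. The response at the optimal frequency is one critical value of an analytic function of the frequency. By continuing the tuning curve to complex speeds and back, one recovers further critical values, located at imaginary frequencies between the poles of the transfer function. These critical values certify that the poles stay separated as the speed varies. Causality then forces the poles to disappear at the preferred velocity, and this fixes the form of the whole kernel.

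\subsection{Contributions and novelty}

Within the class defined in Section~\ref{sec-model}, the paper contributes:
\begin{itemize}
\item A {\em uniqueness theorem\/} for the time-causal Gaussian derivative model with finitely or infinitely many time constants (Theorem~\ref{thm-main}), together with an explicit {\em inversion formula\/} (Proposition~\ref{prop-inv}).
\item A proof that the {\em velocity-adapted product form\/} of this model is necessary for a kernel that acts as Gaussian smoothing at a single velocity (Proposition~\ref{prop-nec}).
\item A uniqueness theorem for {\em finite-order kernels\/} with a Gaussian spatial factor and distinct characteristic speeds (Theorem~\ref{thm-finite}).
\item Exact {\em time-causal realizations\/} of the curves of Lindeberg (2025), which show that uniqueness fails for some members of the class (Theorem~\ref{thm-cable}).
\end{itemize}
The results are stated and interpreted in Sections~\ref{sec-main}--\ref{sec-bio}. The proofs are in the appendices.

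\section{Relations to previous work}

Receptive fields that are oriented in space-time underlie the motion energy model of Adelson and Bergen (1985). DeAngelis {\em et al.\/}\ (1993) and McLean {\em et al.\/}\ (1994) compared the motion selectivity of simple cells with linear predictions from their measured receptive fields. Priebe {\em et al.\/}\ (2006) mapped responses over spatial and temporal frequencies. The closest work is Lindeberg (2025), whose probing method we adopt. Recovering the phase of a causal filter from its amplitude is classical (Bode 1945), but requires the amplitude at all frequencies. We know of no earlier uniqueness theorem for frequency-optimized tuning data.

Schoenberg (1950) classified the one-dimensional convolutions that do not increase the number of sign changes. Lindeberg (1990) based a scale-space theory on this property, and Lindeberg and Fagerstr{\"o}m (1996) added causality. The time-causal spatio-temporal model (Lindeberg 2016; see Lindeberg 2026 for a recent review) takes its product form from the non-causal axiomatic theory (Lindeberg 2011) and imposes Schoenberg's condition along the time axis. We impose the condition for every moving pattern and assume no product form. Multivariate versions of Schoenberg's functions that are built from linear factors were studied by Motzkin and Schoenberg (1952) and by Dahmen and Micchelli (1981). Our class is larger.

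We borrow three further ideas. Lemma~\ref{lem-rank} uses the determinantal representation of Helton and Vinnikov (2007), and its first part extends the lineality theorem of G{\aa}rding (1959). Lemma~\ref{lem-cont} is a local version of a theorem of Julia, Lelong and Tsuji on implicit functions (Tsuji 1943; see Eremenko 2006 for the history). That critical values can determine a real-rooted polynomial is also classical (Davis 1957). In our problem, only one critical value is observed.

\section{Variation-diminishing models for visual receptive fields}
\label{sec-model}

\subsection{Smoothing kernels}

We write $X = (x,t) \in \R^2 \times \R$ for space-time, $\xi = (z,s)$ for the dual variable, and $e_t = (0,1)$. A {\em kernel\/} is a real Borel measure $K$ on $\R^3$ of total mass one with $\int e^{\epsilon |X|} \, d|K| < \infty$ for some $\epsilon > 0$. It is {\em time-causal\/} if it is supported in $t \geq 0$. Near the origin, we define $\Psi$ by
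\[
  \frac{1}{\Psi(\xi)} = \int e^{-\xi \cdot X} \, dK(X).
\]
A one-dimensional pattern that moves with speed $u$ in the direction $n = (\cos\theta, \sin\theta)$ has the form $f(\xi \cdot X)$ with $\xi = (n,-u)$. Bars, edges and gratings are of this form. Convolution with $K$ replaces the profile $f$ by $K_\xi * f$, where $K_\xi$ is the image of $K$ under $X \mapsto \xi \cdot X$.

\begin{definition}
A kernel $K$ is {\em variation-diminishing\/} if $K_\xi * f$ has no more sign changes than $f$, for every $\xi = (n,-u)$ and every bounded continuous $f \colon \R \to \R$.
\end{definition}

The main example is the time-causal velocity-adapted Gaussian kernel
\begin{equation}
  \label{eq-model}
  K(x,t) = g(x - vt;\, \Sigma) \, h(t),
  \qquad
  \Psi(\xi) = e^{-z^T \Sigma z/2} \prod_k \bigl(1 + \mu_k (s + v \cdot z)\bigr),
\end{equation}
where
\begin{itemize}
\item $g$ is the spatial Gaussian with positive definite covariance matrix $\Sigma$,
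\item $v \in \R^2$ is the preferred velocity, and
\item $h$ is the convolution of at least one, and at most countably many, truncated exponential kernels with time constants $\mu_k > 0$ and $\sum_k \mu_k < \infty$.
\end{itemize}
This kernel is variation-diminishing by Schoenberg's theorem, which is recalled in Appendix~\ref{app-struct}. A geometric sequence of time constants gives the time-causal limit kernel.

\subsection{Idealized simple cells and their selectivity maps}

\begin{definition}
An {\em admissible receptive field\/} of order $m \geq 1$ is a distribution $T = D(\partial) K$, where $K$ is a time-causal variation-diminishing kernel, $D$ is a product of $m$ non-zero real linear forms, and the Fourier transform satisfies the band-pass condition
\[
  \omega^m \hat K(\omega\xi) \to 0 \quad (\omega \to \infty) \qquad \text{for every real $\xi$ with $z \neq 0$.}
\]
\end{definition}

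The operators $\partial_\varphi^{j} \partial_{\bar t}^{k}$ of the generalized Gaussian derivative model are of this type. The band-pass condition ensures that an optimal frequency exists, and it always holds for (\ref{eq-model}).

We probe $T$ with the sine waves $\sin(\omega (n \cdot x - ut))$ and maximize the response amplitude over $\omega$. This gives the {\em joint selectivity map\/}
\begin{equation}
  \label{eq-map}
  A(\theta,u) = \max_{\omega > 0} \, \omega^m \, |D(\xi)| \, |\hat K(\omega\xi)|, \qquad \xi = (n,-u).
\end{equation}
Two kernels are {\em similar\/} if one is the image of the other under a map $X \mapsto \gamma X + X_0$ with $\gamma > 0$. For a given $D$, similar kernels have proportional selectivity maps. Since the gain of a neuron is unknown, similarity is the most that can be inferred.

\section{Determination of the time-causal Gaussian derivative model from its direction and speed selectivity}
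\label{sec-main}

\begin{theorem}
\label{thm-main}
Let $T = D(\partial)K$ and $\tilde T = \tilde D(\partial) \tilde K$ be admissible receptive fields with selectivity maps $A$ and $\tilde A$. Suppose that $K$ has the form (\ref{eq-model}).
\begin{enumerate}
\item[(i)] If $\tilde A$ is a positive constant times $A$, then $\tilde D$ is a multiple of $D$ and $\tilde K$ is similar to $K$.
\item[(ii)] If $\tilde D = D$, it suffices that this proportionality holds, with one common constant, for three pairwise non-parallel directions $\theta_j$ with $A(\theta_j,\cdot) \not\equiv 0$, each on some non-empty open interval of speeds.
\end{enumerate}
\end{theorem}

The proof shows that the tuning data force $\tilde K$ to satisfy the hypothesis of the following statement.

\begin{proposition}
\label{prop-nec}
Let $K$ be a time-causal variation-diminishing kernel and let $v \in \R^2$. Suppose that $K_\xi$ is a Gaussian, possibly degenerate, for $\xi = (n_j, -v \cdot n_j)$ and two linearly independent vectors $n_1, n_2$. Then $K$ is a translate of a kernel with $\Psi$ as in (\ref{eq-model}), where now $\Sigma$ may be semi-definite and the product may be empty.
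\end{proposition}

Once this form is known, the parameters can be read off explicitly.

\begin{proposition}
\label{prop-inv}
Let $K$ have the form (\ref{eq-model}) and let $D(\partial) = \partial_\varphi^m$ be a spatial directional derivative. Fix a direction $n$ that is not orthogonal to the direction $\varphi$, and put $b = (v \cdot n - u)/\sqrt{n^T \Sigma n}$. The speed tuning curve has its maximum at $b = 0$, with height proportional to $|\cos(\theta - \varphi)|^m (n^T \Sigma n)^{-m/2}$. Let $S(b)$ be this curve, normalized to $S(0) = 1$, and let $\rho = -b S'(b)/S(b)$. Then $0 \leq \rho < m$ and
\begin{equation}
  \label{eq-inv}
  \bigl| \hat h\bigl(b \sqrt{m - \rho}\,\bigr) \bigr| = S(b) \, e^{-\rho/2} \Bigl(1 - \frac{\rho}{m}\Bigr)^{-m/2}.
\end{equation}
\end{proposition}

Thus the positions of the maxima give $v$, their heights give $\Sigma$ up to a factor, and the flank of one curve gives $|\hat h|$ on an interval. The latter determines the time constants, since $|\hat h(\omega)|^{-2} = \prod_k (1 + \mu_k^2 \omega^2)$ is entire.

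Both scale-space requirements on $\tilde K$ are needed in Theorem~\ref{thm-main}. Without causality, one can replace $\mu_1$ by $-\mu_1$. Without variation diminishing, one can append the causal all-pass filter $(1-s)/(1+s)$. Neither operation changes the map.

\section{Uniqueness and non-uniqueness for other time-causal receptive fields}

\subsection{Finite-order kernels}

Uniqueness also holds for kernels that have no single preferred velocity.

\begin{theorem}
\label{thm-finite}
Let $T = D(\partial)K$ be admissible, with
\[
  \Psi(\xi) = e^{-z^T \Sigma z/2} \, p(\xi),
\]
where $\Sigma$ is positive definite and $p$ is a polynomial of degree $N \geq 3$. Let $p_N$ be the homogeneous part of $p$ of degree $N$, and suppose that $s \mapsto p_N(z,s)$ has exactly $N$ distinct roots for some $z \in \R^2$. If an admissible $\tilde T = \tilde D(\partial)\tilde K$ has a selectivity map proportional to that of $T$, then $\tilde D$ is a multiple of $D$ and $\tilde K$ is similar to $K$.
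\end{theorem}

We call the roots $u$ of $p_N(n,-u)$ the {\em characteristic speeds\/}. The hypothesis on them excludes only a proper algebraic subset of the polynomials of degree $N$. It holds, for example, for a cascade $p = \prod_{k=1}^N (1 + \mu_k (s + v_k \cdot z))$ of first-order integrators that are adapted to pairwise different velocities $v_k$.

\subsection{Time-causal realizations of the non-causal selectivity curves}

If $h$ in (\ref{eq-model}) is replaced by a Gaussian with standard deviation $\sigma_t$, then (\ref{eq-map}) becomes
\begin{equation}
  \label{eq-noncausal}
  A \propto \frac{|D(\xi)|}{\bigl(z^T \Sigma z + \sigma_t^2 (s + v \cdot z)^2\bigr)^{m/2}} .
\end{equation}
For $D(\partial) = \partial_\varphi^m$, these are the simple-cell curves of Lindeberg (2025). For $0 < \beta < 1$, consider instead the time-causal kernel
\[
  K_\beta(x,t) = \frac{1-\beta}{\sigma_t} \, e^{-(1-\beta)t/\sigma_t} \, g\Bigl(x - vt;\, \frac{2\beta t}{\sigma_t} \Sigma\Bigr), \qquad t > 0 .
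\]
It is the Green's function of a leaky diffusion equation, or cable equation, with drift $v$.

\begin{theorem}
\label{thm-cable}
Let $D$ be a product of $m$ non-zero real linear forms, and let $\beta_1,\dots,\beta_m \in (0,1)$ have the sum $m/2$. Then $D(\partial)(K_{\beta_1} * \dots * K_{\beta_m})$ is admissible and has the selectivity map (\ref{eq-noncausal}). For $m \geq 2$, these kernels include a continuum of pairwise non-similar ones.
\end{theorem}

\section{Relations to measurements on biological neurons}
\label{sec-bio}

The results have three consequences for the design and interpretation of experiments.
\begin{itemize}
\item The curves (\ref{eq-noncausal}) are compatible with causality. However, even a perfect fit to them does not show that the receptive field is a Gaussian derivative.
\item A perfect fit to the time-causal curves does identify the receptive field within the admissible class. These curves are given in parametric form in (\ref{eq-param}).
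\item Formula (\ref{eq-inv}) predicts the temporal frequency response from the speed tuning curve, up to the unit of time. This can be tested on a single neuron, provided that the spatial frequency is optimized anew for each speed.
\end{itemize}

\section{Summary and discussion}

For the time-causal Gaussian derivative model, the selectivity map and the receptive field carry the same information within the admissible class, apart from gain, size and position. The same holds for the finite-order kernels of Theorem~\ref{thm-finite}. In both cases, causality and variation diminishing make up for the missing phase and frequency information.

\subsection{Directions for future work}

The uniqueness proofs use analytic continuation and give no error bounds for noisy data. We have not classified all admissible receptive fields for which uniqueness fails. In the examples of Theorem~\ref{thm-cable}, the temporal order of the kernel equals $m$, and we do not know whether uniqueness of $|\hat K|$ up to dilation can fail when this order exceeds $m$. Complex cells and stimuli in the form of moving bars are not treated.

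\appendix

\section*{Appendix}

Throughout, a tilde marks quantities that belong to $\tilde K$. We use the following two published results.

\medskip\noindent
{\em Schoenberg (1950).} Convolution with a finite real measure of mass one on $\R$ never increases the number of sign changes if and only if its Laplace transform is, near the origin, the reciprocal of a function
\begin{equation}
  \label{eq-LP}
  e^{\delta r - q r^2/2} \prod_k (1 + \lambda_k r) \, e^{-\lambda_k r},
  \qquad \delta \in \R, \quad q \geq 0, \quad \lambda_k \in \R \setminus \{0\}, \quad \sum_k \lambda_k^2 < \infty .
\end{equation}
These are the Laguerre--P{\'o}lya functions with value one at the origin. They are closed under locally uniform limits. If $\sum_j a_j r^j$ is one of them, then its Jensen polynomials $\sum_{j \leq d} \frac{d!}{(d-j)!\,d^j} a_j r^j$ have only real zeros (Levin 1980, Chapter~VIII).

\medskip\noindent
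{\em Helton and Vinnikov (2007).} Let $J$ be a real polynomial on $\R^2$ with $J(0) = 1$ that has only real zeros on each real line through the origin. Then $J(r_1,r_2) = \det(I + r_1 M_1 + r_2 M_2)$ for real symmetric matrices $M_1, M_2$ of size $\deg J$.

\section{Structure of variation-diminishing kernels}
\label{app-struct}

\begin{lemma}
\label{lem-entire}
If $K$ is variation-diminishing, then $\Psi$ extends to an entire function on $\C^3$, and $r \mapsto \Psi(r\xi)$ has the form (\ref{eq-LP}) for every real $\xi$. If $K$ is also time-causal, then $\Psi(s e_t) = e^{t_0 s} \prod_k (1 + \mu_k s)$ with $\mu_k > 0$ and $\sum_k \mu_k < \infty$.
\end{lemma}

\begin{proof}
Expand $\Psi = \sum_j \Psi_j$ into homogeneous polynomials near the origin. For a real unit vector $\xi$ with $z \neq 0$, Schoenberg's theorem and the inequality $|(1+\zeta)e^{-\zeta}| \leq e^{|\zeta|^2/2}$ give
\[
  |\Psi(r\xi)| \leq \exp\Bigl(|\delta r| + \tfrac12 \bigl(q + \textstyle\sum_k \lambda_k^2\bigr) |r|^2\Bigr), \qquad r \in \C .
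\]
Here $\delta$ and $q + \sum_k \lambda_k^2$ are the mean and the variance of $K_\xi$, which are bounded uniformly in $\xi$. By Cauchy's estimates, $\max |\Psi_j|^{1/j} \to 0$, where the maximum is over the real unit sphere. By polarization, the maximum of $|\Psi_j|$ over the complex unit ball is at most $C^j$ times larger, with an absolute constant $C$. Hence $\Psi$ is entire. The form (\ref{eq-LP}) extends to $z = 0$ by taking limits.

If $K$ is time-causal, then $1/\Psi(s e_t)$ is bounded for $s > 0$. Hence all $\lambda_k$ are positive, and $\log \Psi(s e_t)$ is bounded below. Dividing by $s$ and letting $s \to \infty$ gives $q = 0$ and $\sum_k \lambda_k \leq \delta$.
\end{proof}

We call the numbers $\lambda_k = \lambda_k(\xi)$ the {\em eigenvalues\/} of $\xi$, their number the {\em rank\/} of $\xi$, and $q = q(\xi)$ the {\em Gaussian part\/}. For $j \geq 3$, the Taylor term of order $j$ of $\log \Psi$ at a real $\xi$ is
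\begin{equation}
  \label{eq-taylor}
  \frac{(-1)^{j-1}}{j} \sum_k \lambda_k(\xi)^j .
\end{equation}

\begin{lemma}
\label{lem-rank}
Let $K$ be time-causal and variation-diminishing.
\begin{enumerate}
\item[(i)] If $\xi_0$ has rank zero, then $\xi$ and $\xi + a\xi_0$ have the same eigenvalues for all real $\xi$ and $a$.
\item[(ii)] Suppose that the plane spanned by $\xi_0$ and $e_t$ contains two linearly independent vectors of finite rank. Then
\begin{equation}
  \label{eq-finite}
  \Psi(a\xi_0 + s e_t) = e^{\ell(a,s) - \sigma^2 a^2/2} \det(I + aB + sM),
\end{equation}
where $\ell$ is linear, $\sigma \geq 0$, the matrices $B$ and $M$ are real symmetric, $M$ is positive semi-definite, and $\det(B + bM)$ is a non-zero polynomial in $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomials $J_d = \sum_{j \leq d} \frac{d!}{(d-j)!\,d^j} \Psi_j$ converge locally uniformly to $\Psi$ and have only real zeros on each real line through the origin. For linearly independent real $\xi_1,\xi_2$, we can therefore write
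\[
  J_d(r_1\xi_1 + r_2\xi_2) = \det(I + r_1 M_{1,d} + r_2 M_{2,d}) .
\]
By Hurwitz's theorem, the eigenvalues of $r_1 M_{1,d} + r_2 M_{2,d}$ converge, with multiplicities, to those of $r_1\xi_1 + r_2\xi_2$, apart from eigenvalues that tend uniformly to zero. The traces $\tr M_{i,d}^2$ are bounded, since they are determined by the first two Taylor terms of $J_d$.

For (i), take $\xi_1 = \xi_0$ and $\xi_2 = \xi$, the linearly dependent case being trivial. Then $\|M_{1,d}\| \to 0$, and Weyl's perturbation inequality gives the claim.

For (ii), let $\xi_1,\xi_2$ have the finite ranks $N_1,N_2$. Split $M_{i,d} = F_{i,d} + E_{i,d}$, where $F_{i,d}$ is the spectral part belonging to the $N_i$ eigenvalues of largest modulus. Then $\|E_{i,d}\| \to 0$. For fixed real $r_1,r_2$, put $F = \sum_i r_i F_{i,d}$ and $E = \sum_i r_i E_{i,d}$. For $j \geq 3$ we have $\tr (F+E)^j - \tr F^j \to 0$. Indeed, the mixed products have bounded rank and norms tending to zero, and $|\tr E^j| \leq \|E\|^{j-2} \tr E^2$.

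The bounded matrices $F_{1,d}, F_{2,d}$ are supported on a common subspace of dimension at most $N_1 + N_2$. In orthonormal bases of these subspaces, a subsequence converges to matrices $F_1,F_2$. Thus $\log \Psi$ and $\log\det(I + r_1F_1 + r_2F_2)$ have the same Taylor terms of order at least three on the plane. After a linear change of variables,
\[
  \Psi(a\xi_0 + se_t) = e^{\ell - Q/2} \det(I + aB + sM)
\]
with a quadratic form $Q$. Comparison with (\ref{eq-LP}) shows that $Q$ is the Gaussian part, so $Q \geq 0$. Lemma~\ref{lem-entire} gives $Q(e_t) = 0$ and $M \geq 0$. Hence $Q = \sigma^2 a^2$.

Finally, remove the common null space of $B$ and $M$. If $(B + iM)\phi = 0$, then $\phi^* M \phi = 0$, so $M\phi = B\phi = 0$ and $\phi = 0$. Thus $\det(B + iM) \neq 0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-nec}]
The two vectors $(n_j, -v \cdot n_j)$ have rank zero and span the plane $s + v \cdot z = 0$. By Lemma~\ref{lem-rank}(i), every real $\xi$ has the same eigenvalues as $(s + v \cdot z) e_t$. By (\ref{eq-taylor}) and Lemma~\ref{lem-entire},
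\[
  \Psi(\xi) = e^{\ell(\xi) - Q(\xi)/2} \prod_k \bigl(1 + \mu_k (s + v \cdot z)\bigr)
\]
with $\ell$ linear and $Q$ quadratic. As above, $Q \geq 0$ and $Q(e_t) = 0$, so $Q = z^T \Sigma z$. The factor $e^{\ell}$ corresponds to a translation.
\end{proof}

\section{Analytic continuation of speed tuning curves}

\subsection{The critical equation}

Let $D(\partial)K$ be admissible of order $m$. Define an entire function $P$ by $P(\xi,\omega^2) = \Psi(i\omega\xi)\Psi(-i\omega\xi)$. For real $\xi$,
\[
  P(\xi,y) = e^{qy} \prod_k (1 + \lambda_k^2 y),
  \qquad
  \psi(\xi,y) := \frac{y \, \partial_y P}{P} = qy + \sum_k \frac{\lambda_k^2 y}{1 + \lambda_k^2 y} .
\]
The selectivity map is
\begin{equation}
  \label{eq-V}
  A = |D(\xi)| \, V(\xi)^{-1/2}, \qquad V(\xi) = \min_{y > 0} \frac{P(\xi,y)}{y^m} .
\end{equation}
The critical points of $P/y^m$ are the zeros of the entire function
\[
  G = y\,\partial_y P - mP = (\psi - m) P, \qquad G(\xi,0) = -m .
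\]
We call a local analytic solution $y$ of $G = 0$ a {\em sheet\/}, and $P/y^m$ on it the {\em value\/} of the sheet. Multiplying $\xi$ by $a$ divides the sheets by $a^2$ and multiplies their values by $a^{2m}$.

Let $\xi$ be real. Unless $\psi \equiv 0$, the imaginary parts of $\psi$ and $y$ have the same sign, and $\partial_y \psi > 0$ on the real axis away from the poles. Hence {\em every zero of $G(\xi,\cdot)$ at which $P \neq 0$ is real and simple\/}. For $z \neq 0$, the band-pass condition shows that exactly one such zero is positive. We call it the {\em positive sheet\/}. Its value is $V$, which is therefore positive and real-analytic on $z \neq 0$.

\begin{lemma}
\label{lem-D}
If two admissible receptive fields have proportional selectivity maps, then $\tilde D$ is a multiple of $D$, and $\tilde V = cV$ for a constant $c > 0$.
\end{lemma}

\begin{proof}
The expression $|D|V^{-1/2}$ is homogeneous of degree zero. By (\ref{eq-V}), $|\tilde D|/|D|$ therefore extends to a positive continuous function on $z \neq 0$. Hence $D$ and $\tilde D$ have the same linear factors with the same multiplicities.
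\end{proof}

From now on, we restrict attention to lines $\xi_b = \xi_0 + b e_t$, where $\xi_0$ has a non-zero spatial component. Such a line describes one direction of motion, and $b$ is an affine function of the speed. We write $P(b,y)$ for $P(\xi_b,y)$, and likewise for $G$, $\psi$ and $V$.

\subsection{Continuation through complex speeds}

\begin{lemma}
\label{lem-cont}
Let $W$ be obtained from $b \mapsto V(b)$ by analytic continuation along a path in $\C$ that ends at a real point. Then every real interval sufficiently close to that point contains a point near which $W$ is the value of a sheet.
\end{lemma}

\begin{proof}
Let $W$ be holomorphic on a disc $\Delta$, and suppose that it is the value of a sheet near some point of $\Delta$. We show that every line segment in $\Delta$ contains such a point. The lemma then follows along a chain of discs.

Let $Z$ be the irreducible component of the analytic curve $\{G = 0\} \cap (\Delta \times \C)$ that contains the given sheet. By the identity theorem, $P/y^m = W(b)$ on $Z$. Since $G(b,0) = -m$, the fibres of $Z$ are discrete and stay locally uniformly away from $y = 0$. Put
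\[
  \Lambda(b) = \max \{ -\log|y| : (b,y) \in Z \},
\]
with $\Lambda(b) = -\infty$ if the fibre is empty. Since $Z$ is closed, $\Lambda$ is upper semi-continuous. Suppose that the maximum at $b_0$ is attained at $y_0$. By the Weierstrass preparation theorem, $Z$ is given near $(b_0,y_0)$ by the roots $y_1(b),\dots,y_k(b)$ of a monic polynomial with holomorphic coefficients. The function $-\frac1k \log|y_1 \cdots y_k|$ is harmonic, is at most $\Lambda$, and equals $\Lambda$ at $b_0$. Hence $\Lambda$ is subharmonic.

Since $\Lambda \not\equiv -\infty$, the set $\{\Lambda = -\infty\}$ is polar and meets each segment in a set of length zero. The singular points and ramification points of $Z$ are countable. Hence $Z$ contains a sheet near almost every point of the segment.
\end{proof}

\subsection{Continuation through real speeds}

\begin{lemma}
\label{lem-follow}
Let $\xi(\tau)$, $0 \leq \tau \leq 1$, be an affine path in $\R^3$, and let $W$ be real-analytic and without zeros on $[0,1)$. Suppose that a negative sheet $y(\tau)$ has the value $W(\tau)$ near $\tau = 0$. Then one of the following holds.
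\begin{enumerate}
\item[(a)] The sheet {\em escapes\/} at some $\tau_1 \in (0,1]$: it continues to $[0,\tau_1)$ and tends to $-\infty$ at $\tau_1$. In this case $\xi(\tau_1)$ has finite rank.
\item[(b)] The sheet extends continuously to $[0,1]$, and $|W(\tau)| \geq (1-\tau)^j$ for some $j$ and all $\tau < 1$ close to $1$.
\end{enumerate}
The numbers of zeros of $r \mapsto \Psi(r\xi(\tau))$ in $(0,|y|^{1/2})$ and in $(-|y|^{1/2},0)$ are both constant along the sheet. In case (b), this includes $\tau = 1$ if $W$ does not tend to zero there.
\end{lemma}

\begin{proof}
Let $[0,\tau_1)$ be the maximal subinterval of $[0,1)$ to which the sheet continues analytically. On it, the value is $W \neq 0$, so
\[
  P = \Psi(|y|^{1/2}\xi) \, \Psi(-|y|^{1/2}\xi) \neq 0 .
\]
The zeros of $\Psi(r\xi(\tau))$ are real and move continuously, and they cross neither $0$ nor $\pm|y|^{1/2}$. This proves the statements about the two numbers.

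The cluster set of $y$ at $\tau_1$ is connected, and its finite points are zeros of $G(\xi(\tau_1),\cdot)$. These zeros are isolated and different from $0$. Hence $y$ has a limit in $[-\infty,0)$. If the limit is $-\infty$, then Hurwitz's theorem bounds the rank of $\xi(\tau_1)$ by the sum of the two constant numbers, which gives (a).

Suppose that the limit is finite. If $\tau_1 < 1$, then $W(\tau_1) \neq 0$, so the limit is a simple zero of $G$ and the sheet continues further. Hence $\tau_1 = 1$. By Puiseux's theorem, $y$ and $W$ are convergent series in a fractional power of $1 - \tau$. Since $W \not\equiv 0$, this gives (b).
\end{proof}

\subsection{Recovery of the optimal frequency for finite-order kernels}

Suppose that, along the line,
\begin{equation}
  \label{eq-R}
  P(b,y) = e^y R(b,y), \qquad R = \prod_{k=1}^{L} \bigl(1 + \lambda_k(b)^2 y\bigr)^{N_k}, \qquad N = \sum_k N_k ,
\end{equation}
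and that we are in one of two situations:
\begin{enumerate}
\item[(I)] $\lambda_k(b) = \mu_k b$ with distinct $\mu_k > 0$, and $L \geq 1$.
\item[(II)] All $N_k = 1$, $L \geq 2$, and the $\lambda_k(b)$ are the eigenvalues of $B + bM$, where $B$ and $M$ are real symmetric and $M$ is positive definite.
\end{enumerate}
In both situations, $\lambda_k(b)/b$ has a positive limit as $b \to +\infty$, and
\begin{equation}
  \label{eq-G0}
  G_0(b,y) = \Bigl( y - m + N - \sum_k \frac{N_k}{1 + \lambda_k^2 y} \Bigr) \prod_{k=1}^L (1 + \lambda_k^2 y)
\end{equation}
is a polynomial, whose first factor is $\psi - m$. Letting $b \to +\infty$ shows that, for fixed complex $y \neq 0$,
\begin{equation}
  \label{eq-deg}
  G_0(\cdot,y) \text{ is non-zero and has degree }
  \begin{cases} 2L & \text{if } y \neq m - N, \\ 2L - 2 & \text{if } y = m - N. \end{cases}
\end{equation}

\begin{lemma}
\label{lem-freq}
In situation (I) or (II), suppose that the curve $G_0 = 0$ is irreducible. Let $\tilde K$ belong to an admissible receptive field of order $m$, let $\tilde\Psi$ have the form (\ref{eq-finite}), and let $\tilde V(b) = cV(b)$. Then $\sigma > 0$, and after $\tilde\Psi(\xi)$ has been replaced by $\tilde\Psi(\xi/\sigma)$, the positive sheets of $K$ and $\tilde K$ coincide.
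\end{lemma}

\begin{proof}
We have $\tilde P = e^{\sigma^2 y} \tilde R$ with a polynomial $\tilde R$. The positive sheets $y(b)$ and $\tilde y(b)$ are algebraic functions, and $\tilde V = cV$ shows that $\exp(\sigma^2 \tilde y - y)$ is algebraic too. A non-constant algebraic function has a pole on its compact Riemann surface, where its exponential has an essential singularity. Hence $\sigma^2 \tilde y - y = c_0$ is constant. By (\ref{eq-deg}), $y$ is not constant, so $\sigma > 0$. After the rescaling, $\sigma = 1$ and $\tilde y = y + c_0$.

Suppose that $c_0 \neq 0$. The polynomial $\tilde G_1 = (y-m)\tilde R + y\,\partial_y \tilde R$ satisfies $\tilde G_1(b,y(b) + c_0) = 0$. By irreducibility, $\tilde G_1(b,y+c_0)$ vanishes on the whole curve $G_0 = 0$. Since $\tilde G_1(b,0) = -m$, the polynomial $G_0(\cdot,-c_0)$ has no complex root. By (\ref{eq-deg}), this forces $L = 1$ and $c_0 = N - m$. With $w = b^2 y$, equation (\ref{eq-G0}) then gives
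\[
  \tilde y = \frac{N}{1 + \mu_1^2 w} .
\]
Thus $\tilde y(0) = N$. The equation $\tilde\psi = m$ implies $\tilde y \leq m$, so $N < m$. Hence $y > m - N > 0$, and $w \to \infty$ as $b \to \infty$. Now $\tilde V \propto V$ yields
\[
  \tilde R(b,\tilde y) \propto (1 + \mu_1^2 w)^N (\tilde y/y)^m \to 0 .
\]
This is impossible, because $\tilde R(b,\tilde y) \geq 1$ for real $b$ and $\tilde y > 0$. Hence $c_0 = 0$.
\end{proof}

\section{Analysis for the time-causal Gaussian derivative model}

\subsection{The sheets of the model}

Let $K$ have the form (\ref{eq-model}). Fix a direction, rescale $n$ so that $n^T \Sigma n = 1$, and put $\xi_b = (n, b - v \cdot n)$. Then
\[
  P(b,y) = e^y H(b^2 y), \qquad H(w) = \prod_k (1 + \mu_k^2 w), \qquad \chi(w) := \frac{wH'(w)}{H(w)} .
\]
With $w = b^2 y$, the equation $\psi = m$ and the value of its solution become
\begin{equation}
  \label{eq-param}
  y = m - \chi(w), \qquad b^2 = \frac{w}{m - \chi(w)}, \qquad \frac{P}{y^m} = \frac{e^{m - \chi(w)} H(w)}{(m - \chi(w))^m} .
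\end{equation}
Differentiating $V$ at the minimum in (\ref{eq-V}) shows that $\rho := bV'(b)/(2V(b))$ equals $\chi(w)$. On the positive sheet, therefore, $0 \leq \rho < m$ and
\begin{equation}
  \label{eq-Hinv}
  w = b^2 (m - \rho), \qquad H(w) = V(b) \, (m - \rho)^m \, e^{\rho - m} .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop-inv}]
The factor $D(\xi_b)$ does not depend on $b$, so $S = (V(0)/V)^{1/2}$ and the two definitions of $\rho$ agree. For $b \neq 0$ we have $\rho > 0$, so the maximum is at $b = 0$. Since $V(0) = (e/m)^m$, its height follows from (\ref{eq-V}) and homogeneity. Formula (\ref{eq-inv}) is (\ref{eq-Hinv}) with $H(\omega^2) = |\hat h(\omega)|^{-2}$.
\end{proof}

The meromorphic function $w/(m - \chi(w))$ has a simple zero at $w = 0$. The Riemann surface defined by the second equation in (\ref{eq-param}) is therefore connected. It remains connected after the discrete set where $b \in \{0,\infty\}$ or $db = 0$ has been removed. Hence {\em the values in (\ref{eq-param}) are all analytic continuations of $V$\/}.

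Let $\mu_1$ be the largest time constant. Let $\Omega$ be the open interval between $-\mu_1^{-2}$ and the next distinct zero of $H$, or $-\infty$ if there is none. For real $b \neq 0$, the function $\psi = w/b^2 + \chi(w)$ increases from $-\infty$ to $+\infty$ on $\Omega$. So there is exactly one sheet with $w \in \Omega$. Its value $V_1(b)$ is real-analytic and non-zero for $b \neq 0$. Since $P/y^m$ tends to zero at both ends of $\Omega$,
\[
  |V_1(b)| = b^{2m} \max_{w \in \Omega} \, e^{w/b^2} \, |H(w)| \, |w|^{-m} .
\]
Using $w < -\mu_1^{-2}$ for an upper bound, and one fixed $w \in \Omega$ for a lower bound, we obtain
\begin{equation}
  \label{eq-V1}
  V_1(b) = O\bigl(e^{-1/(\mu_1^2 b^2)}\bigr) \quad (b \to 0),
  \qquad
  \liminf_{|b| \to \infty} \, b^{-2m} |V_1(b)| > 0 .
\end{equation}

\subsection{One tuning curve forces Gaussian smoothing at the preferred speed}

\begin{lemma}
\label{lem-key}
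Let $\tilde K$ belong to an admissible receptive field of order $m$, and suppose that $\tilde V(b) = cV(b)$ on the line $\xi_b$. Then $\xi_0$ has rank zero for $\tilde K$.
\end{lemma}

\begin{proof}
All ranks in this proof refer to $\tilde K$. Let $\Pi$ be the plane spanned by $\xi_0$ and $e_t$.

\medskip\noindent
{\em Case 1: At most one direction in $\Pi$ has finite rank.}
Apply Lemma~\ref{lem-cont} to $\tilde K$. It gives arbitrarily small $b_0 > 0$ near which $cV_1$ is the value of a sheet $\tilde y$ of $\tilde K$. This sheet is real, since $V_1 \neq 0$. It is negative, since $|V_1| < V$ for small $b$.

Follow the sheet from $b_0$ towards $b = 0$. The first estimate in (\ref{eq-V1}) excludes alternative (b) of Lemma~\ref{lem-follow}. So the sheet escapes at a point of $[0,b_0)$, which has finite rank. Since $b_0$ can be arbitrarily small, the only direction of finite rank in $\Pi$ is that of $\xi_0$. In particular, the sheet exists on $(0,b_0]$ and tends to $-\infty$ as $b \to 0$.

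Next, follow the same sheet along $\xi(\tau) = (1-\tau)\xi_{b_0} + \tau e_t$. Its value is $(1-\tau)^{2m} cV_1(b)$ with $b = b_0 + \tau/(1-\tau)$. No vector on this path has finite rank, so the sheet reaches $e_t$. By the second estimate in (\ref{eq-V1}), its value there is non-zero. By causality, $\tilde\Psi(r e_t)$ has no positive zero.

Lemma~\ref{lem-follow} now shows that $\tilde\Psi(r\xi_b)$ has no zero in $0 < r < |\tilde y(b)|^{1/2}$ for any $b > 0$. Letting $b \to 0$, Hurwitz's theorem shows that $\tilde\Psi(r\xi_0)$ has no positive zero. The same argument, with $b_0 < 0$ and with $-e_t$ in place of $e_t$, shows that it has no negative zero.

\medskip\noindent
{\em Case 2: Two directions in $\Pi$ have finite rank.}
Then $\tilde\Psi$ has the form (\ref{eq-finite}), so $\tilde P = e^{\sigma^2 y}\tilde R$ with a polynomial $\tilde R$. The function
\[
  \frac{V'}{V} = \frac{\tilde V'}{\tilde V} = \frac{\partial_b \tilde R}{\tilde R}\bigl(b,\tilde y(b)\bigr),
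\]
evaluated on the positive sheet, is algebraic. By (\ref{eq-Hinv}), the non-constant function $w(b)$ is algebraic. Hence $\chi(w) = m - w/b^2$ is an algebraic function of $w$. Being meromorphic on $\C$, it is rational. So $K$ has finitely many time constants, and we are in situation (I).

Away from $b = 0$, the map $(b,y) \mapsto (b,b^2y)$ identifies the curve $G_0 = 0$ with the connected surface (\ref{eq-param}) minus finitely many points. Moreover, $G_0(0,y) = y - m$ does not vanish identically. Hence the curve is irreducible, and Lemma~\ref{lem-freq} applies. After the rescaling, which does not change ranks, we have $\tilde y(0) = y(0) = m$. The equation $\tilde\psi(0,m) = m$ reads
\[
  m + \sum_k \frac{m \tilde\lambda_k(\xi_0)^2}{1 + m \tilde\lambda_k(\xi_0)^2} = m ,
\]
so the sum is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Lemma~\ref{lem-D}, it suffices to prove (ii), since $A(\theta,\cdot) \equiv 0$ for only finitely many directions. For each of the three directions $n_j$, the polynomial $b \mapsto D(\xi_b)$ is non-zero. By (\ref{eq-V}) and analyticity, $\tilde V = cV$ on all three lines, with a common constant $c$.

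By Lemma~\ref{lem-key}, the vectors $(n_j, -v \cdot n_j)$ have rank zero for $\tilde K$. By Proposition~\ref{prop-nec}, $\tilde K$ is a translate of a kernel of the form (\ref{eq-model}), with the same $v$ and with possibly degenerate parameters $\tilde\Sigma$ and $\tilde\mu_k$. At $b = 0$, the equation $\tilde V = cV$ gives
\[
  n_j^T \tilde\Sigma n_j = c^{1/m} \, n_j^T \Sigma n_j, \qquad j = 1,2,3 .
\]
Three pairwise non-parallel directions determine a quadratic form on $\R^2$, so $\tilde\Sigma = c^{1/m}\Sigma$. After a dilation of $\tilde K$, we have $\tilde\Sigma = \Sigma$ and $c = 1$. Formula (\ref{eq-Hinv}) holds for both kernels and gives $\tilde H = H$ on an interval, and thus everywhere. Since the time constants are positive, they agree.
\end{proof}

\section{Analysis for finite-order kernels}

\begin{proof}[Proof of Theorem~\ref{thm-finite}]
By Lemma~\ref{lem-D}, $\tilde D$ is a multiple of $D$ and $\tilde V = cV$. The hypothesis implies $p_N(e_t) \neq 0$, and $p_N(n,\cdot)$ has $N$ distinct roots for all but finitely many directions $n$. Fix such a direction with $n^T \Sigma n = 1$, and put $\xi_b = (n,b)$.

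By the Helton--Vinnikov theorem, $p(an,s) = \det(I + aB + sM)$ with matrices of size $N$. Here $M$ is positive definite, by causality and $p_N(e_t) \neq 0$. So we are in situation (II). The polynomial $\det(B + bM)$ has simple real roots $b_1 < \dots < b_N$, and exactly one eigenvalue of $B + bM$ vanishes at each of them.

For real $b \notin \{b_1,\dots,b_N\}$, the equation $\psi = m$ has exactly one solution $y_*(b)$ to the left of all zeros of $R(b,\cdot)$. Its value $V_*$ is real-analytic and non-zero. As $b \to b_i$,
\begin{equation}
  \label{eq-last}
  |y_*| \geq \|M\|^{-2} |b - b_i|^{-2}, \qquad V_* = O\bigl(|y_*|^N e^{-|y_*|}\bigr) .
\end{equation}
Thus $V_*$ tends to zero faster than any power of $b - b_i$.

\medskip\noindent
{\em Step 1: The polynomial $G_0$ is irreducible.}
Put $\Gamma(b,\eta) = \eta^{N+1} G_0(b,1/\eta)$. Its leading coefficient in $\eta$ is $-m$, and $\Gamma(b,0) = \det(B + bM)^2$. Since $G_0(b_i,\cdot)$ has degree exactly $N$, the root $\eta = 0$ of $\Gamma(b_i,\cdot)$ is simple. Hence $\eta_* = 1/y_*$, extended by zero at the points $b_i$, is a continuous simple root on all of $\R$.

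A non-trivial factorization of $G_0$ would give $\Gamma = \Gamma_1\Gamma_2$, where both factors have positive degree and constant leading coefficient in $\eta$. Since $\R$ is connected, $\eta_*$ is a root of the same factor for all real $b$, say $\Gamma_1$, and never of $\Gamma_2$. Then $\Gamma_2(b,0)$ divides $\det(B+bM)^2$ and vanishes at no $b_i$. So the product of the roots of $\Gamma_2(b,\cdot)$ is a non-zero constant.

By (\ref{eq-G0}), the roots $y$ of $G_0(b,\cdot)$ stay bounded as $b \to +\infty$. The roots of $\Gamma_2(b,\cdot)$ are thus bounded away from zero. Since their product is constant, they are also bounded. The coefficients of $\Gamma_2$ are then bounded polynomials in $b$, hence constants. This gives $G_0(\cdot,y) \equiv 0$ for some $y \neq 0$, contrary to (\ref{eq-deg}).

\medskip\noindent
{\em Step 2: The kernel $\tilde K$ has finite order in this plane.}
By Step~1, $V_*$ is an analytic continuation of $V$. Lemma~\ref{lem-cont} gives a sheet of $\tilde K$ with value $cV_*$ near a point $b_0 \in (b_1,b_2)$ at which $|V_*| < V$. This sheet is real and negative. By (\ref{eq-last}) and Lemma~\ref{lem-follow}, it escapes both in $[b_1,b_0)$ and in $(b_0,b_2]$. So two directions have finite rank for $\tilde K$, and $\tilde\Psi$ has the form (\ref{eq-finite}) with matrices $\tilde B, \tilde M$ of some size $\tilde N$.

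Rescale as in Lemma~\ref{lem-freq}. Then $\tilde P = e^y \tilde R$ and $\tilde V = c'V$ with $c' = c\,\sigma^{-2m}$, and the positive sheets coincide. By irreducibility,
\begin{equation}
  \label{eq-div}
  G_0 \ \text{ divides both } \ \tilde R - c'R \ \text{ and } \ (y - m)\tilde R + y\,\partial_y \tilde R .
\end{equation}

\medskip\noindent
{\em Step 3: We have $\tilde N \leq N$.}
Let $\tilde\lambda_k(b)$ be the ordered eigenvalues of $\tilde B + b\tilde M$. They are non-decreasing in $b$, because $\tilde M \geq 0$. Put
\[
  \alpha_k = |y_*| \lambda_k^2 - 1 > 0, \qquad \tilde\alpha_k = |y_*| \tilde\lambda_k^2 - 1 .
\]
By (\ref{eq-div}), $\tilde R(b,y_*) \neq 0$, so each $\tilde\alpha_k$ has constant sign on each interval $(b_i,b_{i+1})$. If it were negative, then $\tilde\lambda_k$ would vanish at both ends, and by monotonicity on the whole interval. This would contradict $\det(\tilde B + b\tilde M) \not\equiv 0$. So all $\tilde\alpha_k$ are positive on these intervals. By (\ref{eq-div}), $y_*$ satisfies the critical equations of both kernels, which read
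\[
  \sum_{k=1}^{N} \frac{1}{\alpha_k} = |y_*| + m - N,
  \qquad
  \sum_{k=1}^{\tilde N} \frac{1}{\tilde\alpha_k} = |y_*| + m - \tilde N .
\]
Let $b \to b_i$ within an adjacent bounded interval. Then $N - 1$ of the $\alpha_k$ are of the order $|y_*|$, and the first equation shows that the remaining one is of the order $1/|y_*|$. Hence $|R(b,y_*)| = \prod_k \alpha_k$ is of the order $|y_*|^{N-2}$.

Let $\nu_i$ be the nullity of $\tilde B + b_i\tilde M$. Then $\tilde N - \nu_i$ of the $\tilde\alpha_k$ are of the order $|y_*|$, and the second equation shows that the others are at least $1/(|y_*| + m)$. Since $\tilde R = c'R$ on the sheet, it follows that $\tilde N - 2\nu_i \leq N - 2$. Also $\sum_i \nu_i \leq \deg\det(\tilde B + b\tilde M) \leq \tilde N$. Summing over $i$ gives
\[
  (N - 2)\tilde N \leq N(N - 2),
\]
and the claim follows from $N \geq 3$.

\medskip\noindent
{\em Step 4: Conclusion.}
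The polynomial $\tilde R - c'R$ has degree at most $N$ in $y$ and is divisible by $G_0$, which has degree $N + 1$. Hence it vanishes, and setting $y = 0$ gives $c' = 1$. In particular, $\sigma = c^{1/(2m)}$, so the same dilation of $\tilde K$ serves for all directions.

With $\tilde p = \det(I + a\tilde B + s\tilde M)$, the identity $\tilde R = R$ says that $\tilde p(\xi)\tilde p(-\xi) = p(\xi)p(-\xi)$ on the plane. Since $M$ is positive definite, every irreducible factor of the restriction of $p$ to the plane has a zero $s e_t$ with $s < 0$. The polynomial $\tilde p(-\xi)$ has no such zero. So $p$ divides $\tilde p$, and $\tilde p = p$ by comparing degrees and values at the origin.

Thus $\log\tilde\Psi - \log\Psi$ is linear on all but finitely many planes through $e_t$. It is therefore linear on $\R^3$, and the dilated $\tilde K$ is a translate of $K$.
\end{proof}

\section{Analysis for cascades of leaky diffusion stages}

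\begin{proof}[Proof of Theorem~\ref{thm-cable}]
Integrating first over $x$ and then over $t$ shows that $K_\beta$ has
\[
  \Psi_\beta(\xi) = 1 + \frac{\sigma_t}{1-\beta} \, (s + v \cdot z) - \frac{\beta}{1-\beta} \, z^T \Sigma z .
\]
For $z \neq 0$, the polynomial $\Psi_\beta(r\xi)$ is quadratic in $r$, with a negative leading coefficient and the value one at the origin. Its zeros are therefore real. By Schoenberg's theorem, the cascade is variation-diminishing. It is time-causal, and its Fourier transform decays like $\omega^{-2m}$ along these lines, so the receptive field is admissible.

Put $a = z^T \Sigma z$ and $d = \sigma_t^2 (s + v \cdot z)^2$. Up to a constant factor,
\[
  P(\xi,y) = \prod_{j=1}^m \Bigl( (1 - \beta_j + \beta_j a y)^2 + d y \Bigr) .
\]
At $y = 1/a$, every factor equals $1 + d/a$, and
\[
  \psi(\xi,1/a) = \sum_{j=1}^m \frac{2\beta_j + d/a}{1 + d/a} = m .
\]
So $y = 1/a$ is the positive sheet, and $V \propto (a + d)^m$. By (\ref{eq-V}), this is (\ref{eq-noncausal}).

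Similar kernels satisfy $\tilde\Psi(\xi) = e^{\xi \cdot X_0}\Psi(\gamma\xi)$. The polynomials $\Psi_\beta$ are irreducible. The coefficient of $-z^T\Sigma z$ in $\Psi_\beta$, divided by the square of the coefficient of $s$, equals $\beta(1-\beta)/\sigma_t^2$ and is unchanged by dilations. For $m \geq 2$, take $\beta_1 = \frac12 + \epsilon$, $\beta_2 = \frac12 - \epsilon$ and all other $\beta_j = \frac12$. Different values of $\epsilon \in [0,\frac12)$ then give non-similar kernels.
\end{proof}

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item E.~H. Adelson and J.~R. Bergen. Spatiotemporal energy models for the perception of motion. {\em J. Opt. Soc. Am. A}, 2:284--299, 1985.
\item H.~W. Bode. {\em Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\item W.~Dahmen and C.~A. Micchelli. On limits of multivariate B-splines. {\em J. Analyse Math.}, 39:256--278, 1981.
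\item C.~Davis. Extrema of a polynomial. {\em Amer. Math. Monthly}, 64:679--680, 1957.
\item G.~C. DeAngelis, I.~Ohzawa and R.~D. Freeman. Spatiotemporal organization of simple-cell receptive fields in the cat's striate cortex. II. {\em J. Neurophysiol.}, 69:1118--1135, 1993.
\item A.~Eremenko. Exceptional values in holomorphic families of entire functions. {\em Michigan Math. J.}, 54:687--696, 2006.
\item L.~G{\aa}rding. An inequality for hyperbolic polynomials. {\em J. Math. Mech.}, 8:957--965, 1959.
\item J.~W. Helton and V.~Vinnikov. Linear matrix inequality representation of sets. {\em Comm. Pure Appl. Math.}, 60:654--674, 2007.
\item B.~Ya. Levin. {\em Distribution of Zeros of Entire Functions}. Revised edition, American Mathematical Society, 1980.
\item T.~Lindeberg. Scale-space for discrete signals. {\em IEEE Trans. Pattern Anal. Mach. Intell.}, 12:234--254, 1990.
\item T.~Lindeberg. Generalized Gaussian scale-space axiomatics comprising linear scale-space, affine scale-space and spatio-temporal scale-space. {\em J. Math. Imaging Vis.}, 40:36--81, 2011.
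\item T.~Lindeberg. Time-causal and time-recursive spatio-temporal receptive fields. {\em J. Math. Imaging Vis.}, 55:50--88, 2016.
\item T.~Lindeberg. Direction and speed selectivity properties for spatio-temporal receptive fields according to the generalized Gaussian derivative model for visual receptive fields. arXiv:2511.08101, 2025.
\item T.~Lindeberg. Covariant visual operations in deep networks and modelling of biological vision. arXiv:2611.37089, 2026.
\item T.~Lindeberg and D.~Fagerstr{\"o}m. Scale-space with causal time direction. In {\em Proc. ECCV}, Springer LNCS 1064, 229--240, 1996.
\item J.~McLean, S.~Raab and L.~A. Palmer. Contribution of linear mechanisms to the specification of local motion by simple cells in areas 17 and 18 of the cat. {\em Vis. Neurosci.}, 11:271--294, 1994.
\item T.~S. Motzkin and I.~J. Schoenberg. On lineal entire functions of $n$ complex variables. {\em Proc. Amer. Math. Soc.}, 3:517--526, 1952.
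\item N.~J. Priebe, S.~G. Lisberger and J.~A. Movshon. Tuning for spatiotemporal frequency and speed in directionally selective neurons of macaque striate cortex. {\em J. Neurosci.}, 26:2941--2950, 2006.
\item I.~J. Schoenberg. On P{\'o}lya frequency functions II: Variation-diminishing integral operators of the convolution type. {\em Acta Sci. Math. (Szeged)}, 12:97--106, 1950.
\item M.~Tsuji. On the domain of existence of an implicit function defined by an integral relation $G(x,y)=0$. {\em Proc. Imp. Acad.}, 19:235--240, 1943.
\end{list}
}

\end{document}
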